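# A function representation for learning with any law invariant regularizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Micchelli and Pontil proved a representer theorem for increasing functions of a Banach space norm. In Orlicz spaces it yields a solution $\phi(\sum_j c_jg_j)$, where the $g_j$ represent the measurements. We show that this representation follows from symmetry alone. On a nonatomic probability space, every function has a rearrangement with the same measurements whose superlevel sets are parallel slabs in the features $g_j$. For nondegenerate features this rearrangement is $\phi(\sum_j c_jg_j)$ with $\phi$ unimodal, whatever the number of measurements. The result is a representer theorem for every regularizer which depends only on the distribution of the function, with no convexity, monotonicity or continuity. Among weakly lower semicontinuous regularizers this invariance is also necessary, and $\phi$ can then be taken monotone.

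## 1 Introduction

A representer theorem describes the solution of a regularization problem in terms of the measurements which define it. Let $\mathbb Z_m=\{0,\dots,m-1\}$ and let $L_j$, $j\in\mathbb Z_m$, be bounded linear functionals on a Banach space. Micchelli and Pontil [13] considered the functional

$$E(x)=V\big((L_j(x):j\in\mathbb Z_m),\|x\|\big)\tag{1.1}$$

with $V$ strictly increasing in its last argument. They proved that, at a nonzero minimizer $x_0$, some nonzero linear combination $\hat L$ of the $L_j$ *peaks*, meaning that $\hat L(x_0)=\|\hat L\|\|x_0\|$. In a suitable Orlicz space, with $L_j(f)=\int fg_j\,d\mu$, it follows that the minimizer has the form

$$\phi\Big(\sum_{j\in\mathbb Z_m}c_jg_j\Big).\tag{1.2}$$

We call $\phi$ the *link*. Their proof separates a ball from an affine subspace, so it needs both the convexity of the norm and the monotonicity of $V$.

We obtain (1.2) without either hypothesis. Call a regularizer $\Omega$ *law invariant* if $\Omega(f)$ depends only on the distribution of $f$ under $\mu$. Orlicz, Lorentz and Marcinkiewicz norms are law invariant. So are the measure of the support, the $L^p$ quasi-norms with $p<1$, double well energies, and the constraints that $f$ take values in a finite alphabet or have a given histogram. We study

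$$E(f)=V\Big(\Big(\int fg_j\,d\mu:j\in\mathbb Z_m\Big),\Omega(f)\Big)\tag{1.3}$$

for *any* law invariant $\Omega$ and *any* function $V$.

Our main result is Theorem 2. Suppose for the moment that no nonconstant linear combination of the $g_j$ has a level set of positive measure. The theorem then says that every $f$ has the same distribution and the same measurements as a function (1.2) whose link is *unimodal*, that is, first nondecreasing and then nonincreasing. Hence every value of (1.3) is attained at such a function. Two monotone pieces suffice for every $m$, and one does not suffice even for $m=1$. The theorem also covers degenerate $g_j$.

The result of [13] has been developed in [21, 22, 25] for nondecreasing functions of a norm. If the representation is required to come from the duality map of the space, this class is essentially maximal in Hilbert spaces [1, 24] and in strictly convex reflexive spaces [19]; see [18] for nonreflexive spaces. We pass beyond it by letting the link depend on the solution. General convex regularizers are treated in [3, 4], where a solution is a combination of about $m$ extreme points. Particular nonconvex penalties, namely coefficient quasi-norms and representation costs of networks, are studied in [14, 23]. We know of no earlier representer theorem for arbitrary law invariant regularizers.

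Two other lines of work are close to ours. The convex geometry of rearrangements is developed in [5, 6, 8, 17]. Together with Lyapunov's theorem and purification [9, 12], it determines which measurements are attainable, and it produces monotone links at the *boundary* of the attainable set. Our contribution is a representation at every point of that set. The method is topological, as are the Hobby–Rice theorem [11], where the number of pieces grows with $m$, and the theorem of Soberón and Takahashi [20] that a slab bisects $d+1$ masses in $\mathbb R^d$. Borsuk's theorem is also used in [13, Theorem 5] to interpolate with a fixed odd link, without control of a regularizer.

In section 2 we prove a topological principle which contains the peaking theorem of [13]. Section 3 establishes the main result. In section 4 we determine the weakly lower semicontinuous regularizers, and in particular the Banach function spaces, for which (1.2) holds.

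## 2 Regularization and peaking functionals

Let $S$ be the Euclidean unit sphere of $\mathbb R^m$. The following statement replaces separation by a hyperplane. It is a set-valued form of the classical fact that an even map of a sphere has even degree, obtained by the usual partition of unity argument.

**Theorem 1.** *Let $y\in\mathbb R^m$. For $(c,t)\in S\times[0,1]$ let $M(c,t)\subset\mathbb R^m$ be nonempty and convex, and let the graph $\{(c,t,z):z\in M(c,t)\}$ be compact. Suppose that, for all $c\in S$,*

$$c\cdot z\ge c\cdot y\ \ \text{for } z\in M(c,0),\qquad M(-c,1)=M(c,1).\tag{2.4}$$

*Then $y\in M(c,t)$ for some $(c,t)$.*

*Proof.* Suppose not. For each $(c,t)$ there is a vector $v$ with $v\cdot(z-y)>0$ for all $z\in M(c,t)$. Since the graph is compact, the same $v$ works in a neighborhood of $(c,t)$. A partition of unity therefore gives a continuous map $v:S\times[0,1]\to\mathbb R^m$ with

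$$v(c,t)\cdot(z-y)>0,\qquad z\in M(c,t).\tag{2.5}$$

Consider in succession the homotopies

$$(1-t)c+t\,v(c,0),\qquad v(c,t),\qquad v(c,1)+t\,v(-c,1),\qquad t\in[0,1].$$

By (2.4) and (2.5) none of them vanishes. After normalization they join the identity of $S$ to an even map.

This is plainly impossible for $m=1$. For $m\ge2$, an even map factors through the double covering $S\to\mathbb{RP}^{m-1}$. It therefore induces zero on homology in dimension $m-1$ with coefficients modulo 2, see [10], whereas the identity does not. □

To recover the peaking theorem of [13], let $L=(L_j:j\in\mathbb Z_m)$ have linearly independent coordinates, and let $x_0\neq0$ have minimal norm $r$ subject to $L(x)=y$. Let $K$ be the closure of $\{L(x):\|x\|\le r\}$ and put

$$M(c,t)=(1-t)\{z\in K:c\cdot z=r\|c\cdot L\|\}.$$

Theorem 1 gives $y\in M(c,t)$. If $t>0$, then $y$ is a limit of measurements of vectors of norm at most $(1-t)r$. Since $L$ has a bounded right inverse, $y$ would have an interpolant of norm less than $r$. Thus $t=0$, and $c\cdot L$ peaks at $x_0$.

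Here the peak points were made even in $c$ by shrinking them to the origin. In a function space we can instead *fold* them, which leaves their distribution unchanged.

## 3 Learning with any law invariant regularizer: representation

Let $(D,\mathcal B,\mu)$ be a nonatomic probability space. Let $g=(g_j:j\in\mathbb Z_m)$ be integrable and write $L(f)=\int fg\,d\mu$. Relations between functions or sets are understood up to null sets.

For a real measurable $f$, put $F_f(t)=\mu(f\le t)$ and $Q_f(u)=\inf\{t:F_f(t)\ge u\}$ for $u\in(0,1)$. We extend the quantile function $Q_f$ to $[0,1]$ by its limits, which may be infinite. Links may accordingly take infinite values, but $\phi(c\cdot g)$ will be finite almost everywhere. We write $h\sim f$ if $Q_h=Q_f$, and abbreviate $F_{c\cdot g}$ and $Q_{c\cdot g}$ to $F_c$ and $Q_c$.

A star denotes the decreasing rearrangement of the modulus. A quantile function $Q$, or a function with that quantile function, is *compatible* with $g$ if $\int_0^1Q^*(1+g^*)<\infty$. This holds when $f\in L^1$ and $g$ is bounded. It also holds when $f$ lies in a rearrangement invariant space and the $g_j$ lie in its associate space [2].

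Let $Q$ be compatible with $g$. Suppose that, on some probability space, $W$ has quantile function $Q$ and $Z$ has the law of $g$. The Hardy–Littlewood inequalities [2, 8] state that, for every event $A$ and every $c\in\mathbb R^m$,

$$\mathbb E\big[|W||Z|1_A\big]\le\int_0^{\mathbb P(A)}Q^*g^*,\tag{3.6}$$

$$c\cdot\mathbb E[WZ]\le\int_0^1Q\,Q_c.\tag{3.7}$$

By (3.6), all such products $WZ$ form a uniformly integrable family.

For $\theta\in[1/2,1]$ define the *fold* $T_\theta:[0,1]\to[0,1]$ by

$$T_\theta(u)=\begin{cases}u/\theta,&u\le\theta,\\ (1-u)/(1-\theta),&u>\theta.\end{cases}$$

Each $T_\theta$ preserves Lebesgue measure, $T_1$ is the identity, and $T_{1/2}(1-u)=T_{1/2}(u)$.

Let $\Pi(c)$ be the set of laws of pairs $(Z,U)$ such that $Z$ has the law of $g$, $U$ is uniform on $[0,1]$, and $c\cdot Z=Q_c(U)$ almost surely. Thus $U$ is the rank of $c\cdot Z$, with ties broken in any manner. Such a pair satisfies

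$$F_c(c\cdot Z-)\le U\le F_c(c\cdot Z).\tag{3.8}$$

If $\pi$ is its law, we set $\Lambda(\theta,\pi)=\mathbb E[Q(T_\theta(U))Z]$. Laws are given the topology of weak convergence.

**Lemma 1.** *Let $Q$ be compatible with $g$. Each $\Pi(c)$ is nonempty and convex, and $(Z,U)\mapsto(Z,1-U)$ carries $\Pi(c)$ onto $\Pi(-c)$. The set of triples $(c,\theta,\pi)$ with $c\in S$, $\theta\in[1/2,1]$ and $\pi\in\Pi(c)$ is compact, and $\Lambda$ is continuous on it.*

*Proof.* Let $Z$ have the law of $g$, and let $\eta$ be uniform on $[0,1]$ and independent of $Z$. The distributional transform

$$U=(1-\eta)F_c(c\cdot Z-)+\eta F_c(c\cdot Z)$$

is uniform and satisfies $Q_c(U)=c\cdot Z$, see [16]. So $\Pi(c)$ is nonempty. Convexity is clear, and the symmetry follows from $Q_{-c}(1-u)=-Q_c(u)$, which holds almost everywhere.

Take a sequence of triples $(c^n,\theta_n,\pi_n)$. The marginals of $\pi_n$ are fixed, so a subsequence converges to some $(c,\theta,\pi)$, where $\pi$ has the same marginals. By Skorokhod's representation theorem we may realize these laws by pairs $(Z_n,U_n)\to(Z,U)$ almost surely.

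Since $c^n\cdot g\to c\cdot g$ pointwise, $Q_{c^n}\to Q_c$ at the continuity points of $Q_c$ in $(0,1)$. By monotonicity, $Q_{c^n}(u_n)\to Q_c(u)$ whenever $u_n$ tends to such a point $u$. Almost surely $U$ is such a point, so $c\cdot Z=Q_c(U)$ and $\pi\in\Pi(c)$.

Finally, $T_\theta(u)$ is jointly continuous on $[1/2,1]\times(0,1)$, and $T_\theta(U)$ is almost surely a continuity point of $Q$ in $(0,1)$. Hence $Q(T_{\theta_n}(U_n))Z_n\to Q(T_\theta(U))Z$ almost surely. The expectations converge by (3.6). □

A *plateau* of a function is a level set of positive measure. We can now state the main result.

**Theorem 2.** *Let $Q$ be a quantile function compatible with $g$, and let $y\in\mathbb R^m$. The following are equivalent.*

*(i) There is a function $f$ with $Q_f=Q$ and $L(f)=y$.*

*(ii) For every $c\in\mathbb R^m$ we have $c\cdot y\le\int_0^1Q\,Q_c$.*

*(iii) There are $c\in\mathbb R^m$, $\theta\in[1/2,1]$ and a function $h$ with $L(h)=y$ such that $(h,c\cdot g)$ has the same joint law as the pair $(Q\circ T_\theta,Q_c)$ on $(0,1)$. Here $c\cdot g$ is nonconstant unless $g$ is constant.*

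*The function in (iii) satisfies $Q_h=Q$ and, outside the plateaus of $c\cdot g$,*

$$h=\phi(c\cdot g),\qquad\phi=Q\circ T_\theta\circ F_c.\tag{3.9}$$

*This link is unimodal.*

*Proof.* Assume (iii). Then $Q_h=Q$ because $T_\theta$ preserves measure, so (i) holds. Moreover $F_c(Q_c(u))=u$ unless $Q_c(u)$ is an atom of the law of $c\cdot g$, which gives (3.9). The link is nondecreasing where $F_c\le\theta$ and nonincreasing where $F_c>\theta$. That (i) implies (ii) is (3.7).

We prove that (ii) implies (iii) by induction on

$$d=\dim\operatorname{span}\{1,g_0,\dots,g_{m-1}\}-1,$$

simultaneously for all nonatomic probability spaces and all $m$, $g$, $Q$ and $y$.

*Reduction.* If $c\cdot g$ equals a constant $\kappa$, then (ii) for $\pm c$ gives $c\cdot y=\kappa\int_0^1Q$. This equals $c\cdot L(h)$ for every $h$ with $Q_h=Q$. When $d=0$ we may therefore take $c=0$, $\theta=1$ and $h=Q(\xi)$, where $\xi$ is any uniformly distributed function on $D$.

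When $d\ge1$, retain $d$ of the $g_j$ which together with $1$ form a basis of the span. By the preceding observation, for functions with quantile function $Q$ the discarded equations follow from the retained ones. So we assume that $m=d$. Then $c\cdot g$ is nonconstant for every $c\in S$.

*A solution on an auxiliary space.* Put

$$M(c,t)=\{\Lambda(1-t/2,\pi):\pi\in\Pi(c)\}.$$

By Lemma 1, and since $\Lambda$ is affine in $\pi$, these sets are nonempty and convex and have a compact graph. For $\pi\in\Pi(c)$, condition (ii) gives

$$c\cdot\Lambda(1,\pi)=\mathbb E[Q(U)Q_c(U)]\ge c\cdot y.$$

The symmetry in Lemma 1 and the identity $T_{1/2}(1-u)=T_{1/2}(u)$ give $M(-c,1)=M(c,1)$. Theorem 1 now provides $c\in S$, $\theta\in[1/2,1]$ and a pair $(Z,U)$ with law in $\Pi(c)$ such that

$$\mathbb E[WZ]=y,\qquad W:=Q(T_\theta(U)).$$

The pair $(W,c\cdot Z)$ has the law required in (iii).

*Return to $D$.* Let $N$ be the countable set of atoms of the law of $c\cdot g$, and let $\phi$ be as in (3.9). On $\{c\cdot g\notin N\}$ define $h=\phi(c\cdot g)$. By (3.8), $W=\phi(c\cdot Z)$ on $\{c\cdot Z\notin N\}$. Hence $(h,g)$ and $(W,Z)$, restricted to these two sets, induce the same measure.

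For $\tau\in N$, let $D_\tau=\{c\cdot g=\tau\}$ and $p=\mu(D_\tau)$, and give $D_\tau$ the nonatomic probability measure $\mu/p$. The law of $g$ on $D_\tau$ is the conditional law of $Z$ given $c\cdot Z=\tau$. Let $Q^\tau$ be the quantile function of the corresponding conditional law of $W$.

We have $(Q^\tau)^*(r)\le Q^*(pr)$ and $(g|_{D_\tau})^*(r)\le g^*(pr)$, so $Q^\tau$ is compatible with $g|_{D_\tau}$. By (3.7), the vector $y^\tau=\mathbb E[WZ\mid c\cdot Z=\tau]$ satisfies (ii) for $Q^\tau$ on $D_\tau$. The relation $c\cdot g=\tau$ lowers $d$ by at least one there. The induction hypothesis therefore defines $h$ on $D_\tau$, with quantile function $Q^\tau$ and

$$\int_{D_\tau}hg\,d\mu=p\,y^\tau.$$

Now $h$ is defined on all of $D$, and $(h,c\cdot g)$ has the law of $(W,c\cdot Z)$. In particular $hg$ is integrable by (3.6). Summing over the pieces gives $L(h)=\mathbb E[WZ]=y$. □

The equivalence of (i) and (ii) belongs to the classical theory recalled in the introduction; the new assertion is (iii). It constrains $h$ on the plateaus too. Indeed, if $p=F_h(r)$, then for almost every $u$ we have $Q(T_\theta(u))>r$ exactly when $\theta p<u<1-(1-\theta)p$. With $a_r=Q_c(\theta p)$ and $b_r=Q_c(1-(1-\theta)p)$, it follows that

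$$\{a_r<c\cdot g<b_r\}\subseteq\{h>r\}\subseteq\{a_r\le c\cdot g\le b_r\},\qquad r\in\mathbb R.\tag{3.10}$$

Thus, up to their boundaries, all superlevel sets of $h$ are slabs with one common normal.

We call $g$ *diffuse* if it is nonconstant and every $c\cdot g$ is either constant or without plateaus. A nonconstant real analytic $g$ on a connected open subset of a Euclidean space is diffuse whenever $\mu$ is absolutely continuous. This covers polynomial moments, Fourier coefficients and Gaussian local averages.

**Corollary 1.** *Let $\mathcal X$ be a set of functions compatible with $g$ which is closed under $\sim$. Let $\Omega$ be law invariant on $\mathcal X$, let $V$ be arbitrary, and define $E$ by (1.3). For every $f\in\mathcal X$ there is an $h\in\mathcal X$ with $E(h)=E(f)$ which satisfies (3.10), and satisfies (3.9) outside the plateaus of $c\cdot g$. In particular, if $g$ is diffuse and $E$ has a minimizer, then it has a minimizer of the form (1.2) with a unimodal link.*

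*Proof.* Apply Theorem 2 with $Q=Q_f$ and $y=L(f)$. □

For example, let $g$ be diffuse and let $f$ take $k$ values. Then $\phi$ is a step function with at most $2k-2$ jumps. So a constant and $2k-2$ threshold units with a common weight vector reproduce the histogram of $f$ and all $m$ measurements exactly. For $k=2$, every measurable set has the same measure and the same measurements as a single slab.

Theorem 2 also gives a counterpart of the duality formula in [13, Theorem 2]. Write $\Omega(Q)$ for the common value of $\Omega$ at functions with quantile function $Q$. Then

$$\inf\{\Omega(f):f\in\mathcal X,\ L(f)=y\}=\inf\Big\{\Omega(Q):\int_0^1Q\,Q_c\ge c\cdot y\ \text{ for all }c\in\mathbb R^m\Big\},$$

where $Q$ ranges over the quantile functions of members of $\mathcal X$. The right side is a problem for a monotone function of one variable under linear constraints. It yields minimizers without reflexivity or weak lower semicontinuity.

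**Corollary 2.** *Let $g$ be bounded and $E(f)=R(L(f))+\Omega(f)$. Suppose that $R:\mathbb R^m\to[0,\infty]$ is lower semicontinuous, and that $\Omega:L^1\to[0,\infty]$ is law invariant and lower semicontinuous in norm. If $E$ has a uniformly integrable minimizing sequence, then it has a minimizer as described in Theorem 2(iii).*

*Proof.* Let $(f_n)$ be that sequence. By the theorems of Helly and Vitali, along a subsequence $Q_{f_n}$ converges in $L^1(0,1)$ to a quantile function $Q$. We may also assume $L(f_n)\to y$. Each $Q_c$ is bounded, so (ii) passes to the limit and Theorem 2 supplies $h$. For a uniformly distributed $\xi$ on $D$,

$$\Omega(h)=\Omega(Q(\xi))\le\liminf\Omega(Q_{f_n}(\xi))=\liminf\Omega(f_n).$$

Also $R(L(h))=R(y)\le\liminf R(L(f_n))$, so $h$ is a minimizer. □

Three examples show that the fold, the exception for plateaus and the absence of atoms are all needed.

First, let $\mu$ be uniform on $[-1,1]$, let $g(x)=x$, and minimize $\int(f^2-1)^2d\mu+(\int f\,d\mu)^2$ subject to $L(f)=0$. The minimum is zero, attained at $\operatorname{sign}(1/2-|x|)$. A monotone function orthogonal to $x$ is constant, so no minimizer has a monotone link.

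Second, let $\mu$ be the average of the uniform distributions on the square $[-1,1]^2$ and on the segment $\{0\}\times[-1,1]$. Take $g(x)=(x_0,x_1)$, and let $f=\operatorname{sign}x_0$ off the segment and $f=\operatorname{sign}x_1$ on it. If $|h|\le1$ and $L(h)=L(f)$, the first measurement forces $h=f$ off the segment, and the second then forces $h=f$ on it. So $f$ is the only interpolant of minimal $L^\infty$ norm. Yet $f$ is not a function of any $c\cdot g$. If $c_1=0$, such a function is constant on the segment. If $c_1\ne0$, every level line near the origin crosses both halves of the square, and Fubini's theorem gives a contradiction.

Third, let $\mu$ be uniform on $\{0,1,2\}$ and let $g(x)=x$. No other rearrangement of $f=(1,0,1)$ has the same measurement, and $f$ violates (3.10) for every $c\neq0$.

## 4 Learning with a monotone link: characterization

We now ask when the fold can be dispensed with, and whether law invariance is necessary. For $f,h\in L^1$ write $h\prec f$ if $\int\chi(h)\,d\mu\le\int\chi(f)\,d\mu$ for every convex $\chi:\mathbb R\to\mathbb R$. By the Hardy–Littlewood–Pólya theorem, see [8], this means that $\int_u^1Q_h\le\int_u^1Q_f$ for all $u$, with equality at $u=0$. Integration by parts then gives

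$$\int_0^1Q_h\,\psi\le\int_0^1Q_f\,\psi\qquad\text{for bounded nondecreasing }\psi.\tag{4.11}$$

**Theorem 3.** *If $g$ is diffuse and $f$ is compatible with $g$, there is a function $h=\phi(c\cdot g)$ with $\phi$ nondecreasing, $L(h)=L(f)$ and $h\prec f$.*

*Proof.* The relation $\prec$ preserves the mean $a=\int f\,d\mu$. As in the proof of Theorem 2, we may therefore assume that $c\cdot g$ is nonconstant for all $c\in S$. By (3.8), $\Pi(c)$ then consists only of the law of $(g,F_c(c\cdot g))$.

Put $f_c=Q_f(F_c(c\cdot g))$, so that $f_c\sim f$. The map $c\mapsto L(f_c)$ is continuous by Lemma 1, and $c\cdot L(f_c)\ge c\cdot L(f)$ by (3.7). Apply Theorem 1 with $y=L(f)$ and

$$M(c,t)=\{L((1-t)f_c+ta)\}.$$

It gives $h=(1-t)f_c+ta$ with $L(h)=L(f)$, and $h\prec f$ by Jensen's inequality. □

For the converse we need noise which is uninformative about finitely many given functions.

**Lemma 2.** *For a finite set $\mathcal W\subset L^1$ and $k\ge1$, there is a standard Gaussian vector $\xi:D\to\mathbb R^k$ such that*

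$$\int w\,\psi(\xi)\,d\mu=\int w\,d\mu\int\psi(\xi)\,d\mu$$

*for all $w\in\mathcal W$ and all bounded Borel $\psi$.*

*Proof.* Lyapunov's theorem states that a nonatomic finite dimensional vector measure has convex range [12]. So every measurable set splits into two parts which receive equal shares of $\mu$ and of each $w\,d\mu$. Repeated splitting of $D$ defines a sequence of independent fair bits. The identity $\int_Aw\,d\mu=\mu(A)\int w\,d\mu$ holds when $A$ depends on finitely many bits, and hence on the whole $\sigma$-algebra that they generate. Take for $\xi$ a function of the bits with standard Gaussian law. □

We also use the following known result, which goes back to Cherny and Grigoriev [7]; this form is contained in [15, Theorem 4]. *On a nonatomic probability space, let $\Omega:L^1\to(-\infty,\infty]$ be lower semicontinuous in norm. Suppose that*

$$\Omega(\mathbb E[f\mid\mathcal P])\le\Omega(f)\tag{4.12}$$

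*for all $f\in L^1$ and all finite partitions $\mathcal P$ into sets of positive measure. Then $\Omega$ is law invariant.*

**Theorem 4.** *Let $\Omega:L^1\to(-\infty,\infty]$ be lower semicontinuous in the weak topology of $L^1$. The following are equivalent.*

*(a) $\Omega$ is law invariant.*

*(b) $\Omega(h)\le\Omega(f)$ whenever $h\prec f$.*

*(c) For every $m$, every bounded diffuse $g$ and every $f\in L^1$, there is an integrable $h=\phi(c\cdot g)$ with $\phi$ nondecreasing, $L(h)=L(f)$ and $\Omega(h)\le\Omega(f)$.*

*(d) For every $m$, every bounded diffuse $g$ and every $y$, the infimum of $\Omega(f)$ subject to $L(f)=y$ is unchanged when $f$ is restricted to Borel functions of $g$.*

*Proof.* Assume (a), let $h\prec f$, and let $g$ be any bounded vector of functions. By (3.7) and (4.11), condition (ii) of Theorem 2 holds with $Q=Q_f$ and $y=L(h)$. So some $\tilde f\sim f$ has $L(\tilde f)=L(h)$. Thus every weak neighborhood of $h$ contains a rearrangement of $f$, a fact which goes back to Ryff [17]. This proves (b). Theorem 3 shows that (b) implies (c), and clearly (c) implies (d).

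Assume (d). It suffices to prove (4.12). We may suppose that $\mathcal P=\{A_j:j\in\mathbb Z_k\}$ has $k\ge2$ members, since by Lyapunov's theorem $\int f\,d\mu$ is the conditional expectation of $f$ on some partition into two halves.

Put $\bar f=\mathbb E[f\mid\mathcal P]$ and suppose that $\Omega(f)<\alpha<\Omega(\bar f)$. By weak lower semicontinuity there are bounded functions $w_i$, $i\in\mathbb Z_r$, and $\delta>0$ such that

$$\max_{i\in\mathbb Z_r}\Big|\int(h-\bar f)w_i\,d\mu\Big|<\delta\quad\Longrightarrow\quad\Omega(h)>\alpha.\tag{4.13}$$

Let $p_j=\mu(A_j)$, and let $w_{ij}$ be the mean of $w_i$ on $A_j$. Choose $\xi:D\to\mathbb R^k$ by Lemma 2 for the functions $1_{A_j}$ and $w_i1_{A_j}$. For an integer $n\ge1$, define $Y=\xi+ne_j$ on $A_j$, where $e_j$ is the $j$-th coordinate vector, and put

$$g^n_j=\frac{p_je^{nY_j}}{\sum_{l\in\mathbb Z_k}p_le^{nY_l}},\qquad j\in\mathbb Z_k.$$

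Conditionally on $A_j$, the vector $Y$ is Gaussian with mean $ne_j$ and identity covariance. Bayes' formula therefore gives $g_j^n=\mathbb E[1_{A_j}\mid Y]$. The vector $g^n$ is a bounded nonconstant real analytic function of $Y$, and $Y$ has a positive density. Hence $g^n$ is diffuse. Also $g^n_j\to1_{A_j}$ pointwise as $n\to\infty$.

By the choice of $\xi$, for bounded Borel $\psi$,

$$\int\psi(Y)w_i\,d\mu=\sum_{j\in\mathbb Z_k}w_{ij}\int_{A_j}\psi(Y)\,d\mu=\sum_{j\in\mathbb Z_k}w_{ij}\int\psi(Y)g_j^n\,d\mu.$$

By truncation this holds whenever $\psi(Y)$ is integrable. Consequently, every integrable Borel function $h$ of $g^n$ with $\int hg^n\,d\mu=\int fg^n\,d\mu$ satisfies

$$\int hw_i\,d\mu=\sum_{j\in\mathbb Z_k}w_{ij}\int fg_j^n\,d\mu.$$

The right side does not depend on $h$. As $n\to\infty$ it tends to $\sum_jw_{ij}\int_{A_j}f\,d\mu=\int\bar fw_i\,d\mu$. For large $n$, (4.13) therefore gives $\Omega(h)>\alpha>\Omega(f)$ for all such $h$. This contradicts (d). □

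Recall that Banach function spaces in the sense of [2] have the Fatou property and, on a probability space, are contained in $L^1$.

**Corollary 3.** *The norm of a Banach function space on $D$, extended by $+\infty$ to $L^1$, has property (c) if and only if the space is rearrangement invariant.*

*Proof.* By the Fatou property the balls are closed in $L^1$. Being convex, they are weakly closed, and Theorem 4 applies. □

Neither reflexivity nor smoothness is required here. Our links depend on the solution, whereas in [13] one link serves for all data, up to a scalar factor. The last result shows that this dependence cannot be avoided outside Orlicz spaces.

**Theorem 5.** *Let $\mathcal X$ be a reflexive, strictly convex Banach function space on $D$, with associate space $\mathcal X'$. Let $\phi$ be an odd increasing homeomorphism of $\mathbb R$. Suppose that, for every nonzero $g_0\in\mathcal X'$, the minimal norm solution of $\int fg_0\,d\mu=1$ is $\lambda\phi(cg_0)$ for some real $\lambda$ and $c$. Then, up to an equivalent norm, $\mathcal X$ is the Orlicz space $L_\omega$ with $\omega(t)=\int_0^t\phi^{-1}$.*

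*Proof.* Let $\tilde\omega(t)=\int_0^t\phi$ be the complementary function. For such a solution $f$, both $\lambda$ and $c$ are nonzero. The case of equality in Young's inequality gives

$$\omega(|f/\lambda|)+\tilde\omega(|cg_0|)=(c/\lambda)fg_0\in L^1.$$

Hence $f\in L_\omega$ and $g_0\in L_{\tilde\omega}$.

By reflexivity $\mathcal X^*=\mathcal X'$. By the Hahn–Banach theorem and strict convexity, every nonzero $f\in\mathcal X$ is the unique solution for some $g_0$. Thus $\mathcal X\subseteq L_\omega$ and $\mathcal X'\subseteq L_{\tilde\omega}$. Taking associate spaces in the second inclusion gives $L_\omega\subseteq\mathcal X''=\mathcal X$. Inclusions between Banach function spaces are continuous [2], so the norms are equivalent. □

## 5 Discussion

The representation (1.2), obtained in [13] for increasing functions of an Orlicz norm, holds for every law invariant regularizer and every loss when the features are diffuse. The only cost of giving up convexity is one fold in the link. For arbitrary features the slab structure (3.10) remains. Within the weakly lower semicontinuous class, law invariance is exactly the condition under which the representation holds.

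These results concern integral measurements on a nonatomic space, and so do not cover point evaluations. They describe some minimizer, not every minimizer. This is unavoidable, since (1.3) cannot distinguish two rearrangements with the same measurements.

Two questions remain. First, for diffuse features and a prescribed histogram, Theorem 2 reduces interpolation to at most $m$ equations in as many unknowns, namely the direction of $c$ and the number $\theta$. Our proof does not say how to solve them efficiently. Second, it would be useful to know what replaces the fold for vector-valued functions, where optimal transport maps are the natural substitute for quantile functions.
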